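# Convergence of Q-Learning Through Pivoting and Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** With optimistic training, Q-learning with linear function approximation is bounded and the projected Bellman equation has a solution. For a general basis two questions remain: how to reach a solution, and whether any solution is close to the true Q-function. This paper has three results.

**1.** A new stochastic approximation algorithm, the *pivot walk*, converges almost surely to a solution of the projected Bellman equation under $\varepsilon$-greedy or tamed Gibbs training, for an arbitrary basis and cost. It uses one trajectory and $O(d^2)$ memory, with no derivatives and no restarts. The drift condition that gives existence of a solution is enough for convergence. The mean flow need not be convergent or continuous.

**2.** The expected number of samples needed for a given accuracy is a polynomial times the mean *number of solutions* of a randomly regularized equation. The conditioning of the Jacobian does not enter. This holds for general root finding problems.

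**3.** Under $\varepsilon$-greedy training, some solution has error within a factor $K$ of the best approximation in the span of the basis, with $K$ independent of the cost. The factor is exponential in a coverage coefficient, and an example shows that this cannot be avoided.

## 1 Introduction

Consider a Markov decision process with finite state space $\mathsf X$, finite action space $\mathsf U$, controlled transition matrix $P$, cost $c$ and discount factor $\gamma\in(0,1)$. Write $\underline Q(x)=\min_uQ(x,u)$. The Q-function is the unique solution of
$$Q^\star(x,u)=c(x,u)+\gamma\sum_{x'}P_u(x,x')\underline Q^\star(x').$$
We approximate it by $Q^\theta=\theta^\top\psi$, with $\theta\in\mathbb R^d$. The greedy policy $\phi^\theta(x)$ minimizes $Q^\theta(x,\cdot)$, with ties broken by a fixed ordering of $\mathsf U$.

Q-learning moves $\theta$ in the direction $\mathcal D_{k+1}\psi(X_k,U_k)$, where
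$$\mathcal D_{k+1}=c(X_k,U_k)+\gamma\underline Q^\theta(X_{k+1})-Q^\theta(X_k,U_k).$$
Its target is the *projected Bellman equation*
$$\bar f(\theta):=\sum_{x,u}\pi_\theta(x,u)\,\psi(x,u)\,\mathcal B^\theta(x,u)=0,\qquad \mathcal B^\theta:=c+\gamma P\underline Q^\theta-Q^\theta, \tag{1}$$
in which $\pi_\theta$ is the invariant pmf of the state-action process under the training policy.

For policy evaluation, Tsitsiklis and Van Roy [21] established three facts: a solution exists, an algorithm converges to it, and its error is within a constant factor of the best possible. For control, Meyn [17] established the first when training is nearly greedy. This paper concerns the other two.

### 1.1 A few cautions

**1.** The pivot walk is not Watkins' recursion. It uses the same increments and the same training policies, and it solves the same equation. As with Zap Q-learning, the rule for updating $\theta$ is redesigned.

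**2.** A search over ever finer grids would also approach the solution set, but it pays for the volume of the parameter space on every instance. The walk moves locally, and its cost is tied to a count of solutions. Some instance-dependent factor must be expected, since finding a Brouwer fixed point can take exponentially many evaluations even without noise [8].

**3.** The count refers to a family of regularized equations. Uniqueness for (1) alone is not claimed to give a polynomial bound. The exponents are large and have not been optimized.

### 1.2 Some background

Existence for a smoothed version of (1) is due to de Farias and Van Roy [3]. Meyn [17] proved existence for (1) itself, along with boundedness of Q-learning under the tamed Gibbs policy. Mean-square bounds followed in [14]. Mehta and Meyn [16] showed that (1) can have several solutions even when $Q^\star$ is in the span of the basis. Failures of $\varepsilon$-greedy training are studied in [7].

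Known convergence theorems require more structure, or settle for a different limit:

- Monotonicity or diagonal dominance conditions are imposed in [13, 18].
- Zap and Zap Zero need a non-degenerate Jacobian [1, 17].
- Greedy-GQ finds stationary points of a loss, and these need not be roots [15].
- Regularized Q-learning solves a modified equation [12].

Van Roy [22] bounded the performance of on-policy solutions for state aggregation. We know of no error bound for a general basis without assumptions of this kind.

The deterministic ingredients of the pivot walk are classical. They are simplicial pivoting [10, 20], refinement of the mesh along a homotopy [5], orientation of the path [6], and a random starting point [2]. Homotopies for sample-average equations appear in [11]. Renegar [19] bounded the expected number of pivots per unit length of a well-conditioned path. The removal of a condition number by random perturbation is in the spirit of smoothed analysis [23].

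The classical proof that pivoting cannot cycle requires a vertex to carry the same label at every visit. With noisy labels, this means storing the whole history. The main new observation is that labels can be discarded and redrawn: the resulting Markov chain conserves a measure, much as in Kac's recurrence theorem [9].

### 1.3 Overview

Section 2 contains the assumptions. Section 3 introduces the walk, states its convergence and complexity theorems, and proves the conservation law on which both rest. Section 4 applies them to Q-learning, and Section 5 treats accuracy. The proofs of Theorems 3.1 and 3.2 are completed in the Appendix.

## 2 Root Finding and Reinforcement Learning

### 2.1 The root finding problem

Let $f:\mathbb R^d\to\mathbb R^d$ be Borel. For any $\theta$ we may draw a sample $Y$ with mean $f(\theta)$, whose conditional law given the past depends only on $\theta$. The norm $\|\cdot\|$ is Euclidean. We assume that for some $L\ge1$:

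**(SA1)** $\mathsf E\exp\big(\|Y\|/(L(1+\|\theta\|))\big)\le2$. In particular, $\|f(\theta)\|\le L(1+\|\theta\|)$.

**(SA2)** $\theta^\top f(\theta)\le-\|\theta\|^2/L$ whenever $\|\theta\|\ge L$.

The next condition rules out wandering along a continuum of roots.

**(SA3)** $\mathbb R^d$ is a union of finitely many convex polyhedra with disjoint interiors. On the interior of each, $f$ agrees with a function that is real analytic on $\mathbb R^d$.

Call $\theta$ a *root* if $0$ lies in the closed convex hull of $f(O)$ for every neighborhood $O$ of $\theta$. At a point of continuity this means $f(\theta)=0$.

Let $\xi$ have independent coordinates with density $\frac{35}{32}(1-x^2)^3$ on $[-1,1]$, and put
$$f_t(\theta)=\mathsf E f(\theta+t\xi),\qquad 0<t\le1 .$$
If $\theta_n\to\theta$, $t_n\to0$ and $f_{t_n}(\theta_n)\to0$, then $\theta$ is a root.

**Constants.** Put $R=128L^2\sqrt d$. The letter $M$ denotes a quantity bounded by a universal polynomial in $d$ and $L$. Its value may change from line to line.

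### 2.2 Assumptions for Q-learning

Normalize so that $\|\psi\|\le1$ and $|c|\le1$. The training policy is
$$(1-\varepsilon)\,\phi_0^\theta(u\mid x)+\varepsilon\,\nu(u), \tag{2}$$
where $\nu$ is a fixed pmf on $\mathsf U$. Two choices of $\phi_0^\theta$ are considered.

**$\varepsilon$-greedy.** Here $\phi_0^\theta=\phi^\theta$. Following [17, Thm. 6.5], $\theta$ is a *solution* of (1) if the equation holds for some randomized $\phi_0$ supported on the minimizers of $Q^\theta$.

**Tamed Gibbs.** Here $\phi^\theta_0(u\mid x)\propto\exp\big(-\kappa Q^\theta(x,u)/\sqrt{1+\|\theta\|^2}\big)$, as in [16].

**(Q1)** With i.i.d. input of law $\nu$, the chain is uni-chain and the steady-state matrix $\mathsf E[\psi\psi^\top]$ is positive definite. One recurrent state $x^\circ$ is known.

Apart from the last sentence, this is the assumption of [17]. If the chain is irreducible, any state can serve as $x^\circ$. By [17, Lemma A.1] and the minorization in its proof, the following hold for fixed $\varepsilon>0$, uniformly in $\theta$:

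- The chain under (2) is uni-chain.
- The mean time to the next visit to $x^\circ$, from any state, is at most some $T<\infty$.
- $\mathsf E_{\pi_\theta}[\psi\psi^\top]\ge\lambda I$ for some $\lambda>0$.

Let $\mu_\theta$ be the state marginal of $\pi_\theta$, and put $\beta=\lambda\,(1-\gamma/\sqrt{1-\varepsilon})$.

**(Q2)** $0<\varepsilon<1-\gamma^2$, so that $\beta\in(0,1)$. In the Gibbs case, $\kappa\ge4\log|\mathsf U|/\beta$.

This range of $\varepsilon$ contains the one used in [17]. We need the following variant of the basic inequality of [17, 21].

**Lemma 2.1.** *Let $e=v^\top\psi$ and $\bar e(x)=\sum_u\phi_0^\theta(u\mid x)e(x,u)$. In steady state under (2),*
$$\mathsf E\big[e(X_0,U_0)\{\gamma\bar e(X_1)-e(X_0,U_0)\}\big]\le-\beta\|v\|^2 .$$

*Proof.* Stationarity and Jensen's inequality give $(1-\varepsilon)\mathsf E[\bar e(X_1)^2]\le\mathsf E[e(X_0,U_0)^2]$. Apply the Cauchy–Schwarz inequality. ∎

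## 3 Pivot

### 3.1 Design

**The homotopy.** Draw $a$ uniformly from $[-1,1]^d$. Independently, draw a matrix $W$ such that the entries of $W-I$ are i.i.d. and uniform on $[-\frac1{2d},\frac1{2d}]$. Then $\|W-I\|\le\frac12$ and $\det W>0$. Consider the equation
$$H(\theta,t)=a,\qquad H(\theta,t):=W\theta-g(\theta,t),\qquad g(\theta,t):=(t^{-1}-1)f_t(\theta). \tag{3}$$
It is linear at $t=1$, and it approaches the root finding problem as $t\downarrow0$. Its solution curve may fold back, so the algorithm must allow $t$ to increase as well as decrease.

**The lattice.** Fix an integer $s_0\ge1$. To a point $v=(z,s)\in\mathbb R^d\times[s_0,\infty)$ associate
$$\theta(v)=z/s,\qquad t(s)=(s_0/s)^{1/4}.$$
Give this half-space the Freudenthal–Kuhn triangulation. A simplex has integer vertices $v_0,\dots,v_{d+1}$, whose successive differences are the $d+1$ unit coordinate vectors in some order.

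A facet in the *floor* $\{s=s_0\}$ lies in one simplex, and every other facet lies in two. Crossing the facet opposite $v_j$ replaces $v_j$ by $v_{j-1}+v_{j+1}-v_j$, with indices taken modulo $d+2$.

**Labels.** A label at the vertex $v=(z,s)$ is the random vector
$$y_v=W\theta(v)-(t(s)^{-1}-1)\,\bar Y_v .$$
Here $\bar Y_v$ is the average of $s^5$ new samples, taken at the points $\theta(v)+t(s)\xi_i$ with independent $\xi_i$. If $s=s_0$ or $\|z\|_\infty>s^2$, no samples are taken and $\bar Y_v=0$.

A *door* is a facet, together with labels at its $d+1$ vertices, such that $a$ is interior to the convex hull of the labels.

**The pivot walk.** Let $F_0$ be the floor facet containing $(s_0W^{-1}a,s_0)$. It is a door. For $n\ge0$:

1. Cross $F_n$ into the next simplex. For $n=0$, this is the simplex above $F_0$.
2. Draw a fresh label at the new vertex, even if that vertex was visited before.
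3. Let $F_{n+1}$ be the other door of this simplex. Discard the label that is not on $F_{n+1}$.

Write $a$ as a convex combination of the labels of $F_n$, and let $(z_n,s_n)$ be the same combination of its vertices. The *estimate* is $\theta_n=z_n/s_n$, and $t_n=t(s_n)$.

Step 3 is the ratio test of the simplex method, so a pivot takes $O(d^2)$ operations in addition to sampling.

### 3.2 Convergence and complexity

**Theorem 3.1.** *Suppose (SA1) and (SA2) hold. For every $s_0\ge1$, with probability one the walk is defined for all $n$, and:*

*(i) $t_n\to0$, $\limsup_n\|\theta_n\|\le R$, and every limit point of $\{\theta_n\}$ is a root.*

*(ii) If (SA3) also holds, then $\theta_n$ converges to a root.*

No tuning is required here. The finite-time bound does require a large enough $s_0$.

To state it, widen the law of $a$ slightly to the density
$$p(y)=(2+2/d)^{-d}\exp\Big(-d\sum_i(|y_i|-1)_+\Big).$$
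Let $N(t)$ be the expected number of solutions of $H(\theta,t)=y$ in the ball $\|\theta\|\le2R$, where $y\sim p$ is independent of $W$. For example, $N(t)\le1$ if $-f$ is monotone.

**Theorem 3.2.** *Suppose (SA1) and (SA2) hold. There is a universal polynomial $M=M(d,L)$ such that the following hold whenever $\delta\in(0,1)$ and $s_0\ge M\log(e/\delta)$.*

*(i) With probability at least $1-\delta$, we have $\|f_{t_n}(\theta_n)\|\le Mt_n$ for all $n$ with $t_n\le\frac12$.*

*(ii) For each $\eta\in(0,1)$, the expected total number of samples drawn in iterations with $t_n\ge\eta$ is at most*
$$M\,s_0^6\,\eta^{-26}\Big(1+\sup_{\eta\le t\le1}N(t)\Big).$$

*(iii) Under (SA3), $\sup_{0<t\le1}N(t)<\infty$.*

Thus limit cycles of the mean flow, singular Jacobians and local minima of $\|f\|$ do not by themselves prevent efficient root finding.

### 3.3 Why forgetting is harmless

Call a labelled simplex *generic* if $a$ is not in the affine hull of any $d$ of its labels. The law $\ell_v$ of the label at $v$ does not involve $a$. By Fubini's theorem, for almost every $(a,W)$, independent labels make every simplex generic with probability one. Fix such a pair.

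The first lemma is classical [6].

**Lemma 3.3.** *Each door can be assigned a front side, determined by its own vertices and labels, so that:*

*(i) A generic simplex has no door or exactly two. In the second case it lies in front of one and behind the other.*

*(ii) $F_0$ is the only door in the floor, and its front is the upper side.*

*Proof.* Let the columns of $E$ be the $d$ edges leaving one vertex of the door. Let the columns of $Z$ be the corresponding label differences. Say that $q\in\mathbb R^{d+1}$ points to the front if $\det[E\ q]\det Z>0$. This does not depend on the ordering of the vertices.

Suppose a generic simplex has a door. The affine interpolation of its labels has a derivative $J$ of rank $d$, so the preimage of $a$ is a line. This line crosses the door transversally and misses all faces of dimension less than $d$. It therefore meets exactly two facets, and both are doors.

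Direct the line by a vector $q$ with $\det\binom{J}{q^\top}>0$. For either door, $JE=Z$ and $Jq=0$. Hence
$$\det\binom{J}{q^\top}\,\det[E\ q]=\|q\|^2\det Z .$$
So $q$ points to the front of both doors, which proves (i).

On the floor the labels are $Wz/s_0$, and $\det W>0$. This gives (ii). ∎

The walk always crosses a door from back to front, so it cannot leave through the floor. It is a Markov chain on doors, and we denote its transition kernel by $\Pi$.

Define a measure $m$ on doors as follows. On each facet, take the product of the laws $\ell_v$ over its vertices, and restrict it to the labellings that are doors. Thus $m(\mathcal A)$ is the expected number of doors in $\mathcal A$ when every vertex is labelled once, independently.

**Proposition 3.4 (Conservation).** *We have $m=\delta_{F_0}+m\Pi$. Consequently, for every measurable set $\mathcal A$ of doors,*
$$\sum_{n\ge0}\mathsf P\{F_n\in\mathcal A\mid a,W\}\le m(\mathcal A). \tag{4}$$

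*Proof.* Fix a simplex $S$. Let $m_S$ be the product law of its $d+2$ labels, restricted to the generic labellings that have doors. Each such labelling has one entrance and one exit.

Whether a given facet is the entrance depends only on the labels of that facet. Hence $m_S$ is obtained by restricting $m$ to the doors that have $S$ in front, and then drawing the missing label independently. This is exactly step 2 of the walk.

The same reasoning applies to exits. So the image of $m_S$ under the exit map is the restriction of $m$ to the doors that have $S$ behind them. Therefore
$$\big(m|_{\{S\text{ in front}\}}\big)\Pi=m|_{\{S\text{ behind}\}} .$$

Every door has one simplex in front of it. Every door except $F_0$ has one behind it, and $m(\{F_0\})=1$. Summing over $S$ gives the identity.

Iteration gives $m=\sum_{n<j}\delta_{F_0}\Pi^n+m\Pi^j$ for every $j$, and (4) follows. This also shows that the walk almost surely avoids the null set of non-generic labellings. ∎

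No accuracy of the labels was used in this proof.

## 4 Convergence with Optimism

To obtain a sample at $\theta$, start at $x^\circ$ and apply (2) with $\theta$ frozen until the first return time $\tau$. Set
$$Y=\sum_{k=0}^{\tau-1}\mathcal D_{k+1}\,\psi(X_k,U_k). \tag{5}$$
Successive samples use successive excursions of one trajectory. The strong Markov property gives the conditional independence required in Section 2.1. By the cycle formula for the invariant pmf,
$$f(\theta)=\mathsf E_\theta[\tau]\,\bar f(\theta),\qquad 1\le\mathsf E_\theta[\tau]\le T .$$

**Theorem 4.1.** *Suppose (Q1) and (Q2) hold, with $\varepsilon$-greedy or tamed Gibbs training. Then the samples (5) satisfy (SA1)–(SA3) with $L=O(T+1/\beta)$. Moreover:*

*(i) For every $s_0$, the estimates of the pivot walk converge almost surely to a solution of the projected Bellman equation.*

*(ii) The bounds of Theorem 3.2 apply. On the event in part (i) of that theorem, whenever $t_n\le\frac12$,*
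$$\Big\|\sum_{x,u}\pi(x,u)\psi(x,u)\mathcal B^{\theta_n}(x,u)\Big\|\le Mt_n$$
*for some mixture $\pi$ of the pmfs $\pi_\theta$ with $\|\theta-\theta_n\|\le\sqrt d\,t_n$.*

*Proof.* **(SA1).** We have $\|Y\|\le2\tau(1+\|\theta\|)$ and $\mathsf P\{\tau>j\lceil2T\rceil\}\le2^{-j}$.

**(SA2).** In the greedy case, Lemma 2.1 with $v=\theta$ gives $\theta^\top\bar f(\theta)\le\|\theta\|-\beta\|\theta\|^2$.

In the Gibbs case, the mean of $Q^\theta(x,\cdot)$ under $\phi_0^\theta$ differs from $\underline Q^\theta(x)$ by at most $\kappa^{-1}\sqrt{1+\|\theta\|^2}\log|\mathsf U|$ [17, Lemma A.5]. This adds at most $\frac\beta4\|\theta\|\sqrt{1+\|\theta\|^2}$ to the bound.

In both cases $\theta^\top f(\theta)\le-\frac\beta4\|\theta\|^2$ for $\|\theta\|\ge4/\beta$.

**(SA3).** Cut $\mathbb R^d$ by the hyperplanes orthogonal to the non-zero differences $\psi(x,u)-\psi(x,u')$. On each open cell $\phi^\theta$ is constant and $\mathcal B^\theta$ is affine. The weights $\mathsf E_\theta[\tau]\pi_\theta$ are constant on the cell in the greedy case. In the Gibbs case they solve a non-singular linear system with analytic coefficients, so they are analytic on $\mathbb R^d$.

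**(i)** By Theorem 3.1 it suffices to show that a root $\theta^*$ is a solution. In the Gibbs case this follows from continuity of $f$.

In the greedy case, $\phi^\theta$ is greedy for $Q^{\theta^*}$ whenever $\theta$ is near $\theta^*$, and $\mathcal B^\theta$ is continuous in $\theta$. Hence $\sum\pi\psi\mathcal B^{\theta^*}=0$ for some mixture $\pi=\sum_i\alpha_i\pi_i$, where $\pi_i$ is invariant for (2) with a deterministic $Q^{\theta^*}$-greedy policy $\phi_i$.

Let $\mu_i$ be the state marginal of $\pi_i$. The balance equations are linear, so $\pi$ is invariant for (2) with
$$\phi_0(u\mid x)\propto\sum_i\alpha_i\mu_i(x)\mathbf 1\{\phi_i(x)=u\}.$$
At states of zero mass, take any greedy action. This policy is supported on minimizers of $Q^{\theta^*}$, as required.

**(ii)** Mix the pmfs $\pi_{\theta_n+t_n\xi}$ with weights proportional to the mean return time, and use $|\mathcal B^\theta-\mathcal B^{\theta_n}|\le2\|\theta-\theta_n\|$. ∎

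The count $N(t)$ can be bounded without any monotonicity of $f$. The next result gives polynomial cost, for arbitrary $d$, when a fixed number of directions distinguish the actions. The algorithm does not need to know these directions.

**Proposition 4.2.** *With $\varepsilon$-greedy training, suppose the differences $\psi(x,u)-\psi(x,u')$ span a space of dimension $j\ge1$. Then $N(t)\le(Mt^{-4})^j$.*

*Proof.* Write $\theta=(\theta',\theta'')$ and $y=(y',y'')$ along this space and its orthogonal complement. The greedy policy depends only on $\theta'$, so $H$ is affine in $\theta''$. By Lemma 2.1, the block $\partial H''/\partial\theta''$ has symmetric part at least $I/2$.

For fixed $W$ and $y''$, the equation $H''=y''$ therefore determines $\theta''$ as a $C^1$ function of $\theta'$. The derivative of the remaining map $\theta'\mapsto H'$ is a Schur complement. By (10) below, its norm is at most $Mt^{-4}$ where $\|\theta\|\le2R$.

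The conditional density of $y'$ given $y''$ has an $M$-Lipschitz logarithm, so it is at most $M^j$. Apply the area formula on $\{\|\theta'\|\le2R\}$. ∎

## 5 Accuracy with Optimism

Training is $\varepsilon$-greedy throughout this section. Put
$$w(x,u)=\max_\theta\ \mu_\theta(x)\mathbf 1\{\phi^\theta(x)=u\},\qquad C=\sum_{x,u}w(x,u)\le|\mathsf X||\mathsf U| .$$
The constant $C$ is a version of the coverability coefficient of [24]. Neither $C$ nor $\beta$ depends on the cost.

By [16], we cannot ask that all solutions be accurate. The following example limits what can be asked of the best one.

### 5.1 A ladder of near ties

Fix $\gamma$, put $\Lambda=32/\gamma$, and fix $0<\varepsilon\le\Lambda^{-2}$ with $\varepsilon<1-\gamma^2$. Let $\mathsf U=\{1,\dots,n\}$, with $\nu$ uniform. Set
$$b_k=2^{k-n}/\Lambda,\qquad g_k=\Lambda b_k/2,\qquad G_k=\frac1n\sum_{i=2}^kb_i,\qquad \sigma=2(2+\Lambda^2)b_1 .$$
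The dynamics are deterministic, and every cycle has length seven.

| State | Action | $\psi$ | Cost | Next state |
|---|---|---|---|---|
| $o$ | any | $(0,0)$ | $-\gamma$ | $o'$ |
| $o'$ | any | $(1,0)$ | $1$ | $o''$ |
| $o''$ | any | $(0,0)$ | $0$ | $x_0$ |
| $x_0$ | $k$ | $(G_k,-k/n)$ | $G_k$ | $o_k$ |
| $o_k$ | any | $(0,0)$ | $0$ | $x_k$ |
| $x_k$ | any | $(0,1)$ | $\sigma$ | $x_k'$ |
| $x_k'$ | $1$ | $(0,\Lambda)$ | $0$ | $o$ |
| $x_k'$ | $\ne1$ | $(g_k,0)$ | $g_k$ | $o$ |

Dividing $\psi$ by $\Lambda$ gives the required normalization, and does not change the functions $Q^\theta$ that solve (1). We may then take $T=7$ and $\lambda=1/(7\Lambda^2)$. For $n\ge2$ we have $C\le(5n+3)/7\le n$.

**Proposition 5.1.** *In this model $\min_\theta\|Q^\theta-Q^\star\|_\infty=O(2^{-n})$. Yet for large $n$, every solution of (1) has $\|Q^\theta-Q^\star\|_\infty\ge1$, and its greedy policy pays at least $\frac12$ more per cycle than the optimal policy.*

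*Proof.* If $\sigma$ is replaced by $0$, then $Q^\star=\psi_1$. Hence $\|\psi_1-Q^\star\|_\infty\le\sigma/(1-\gamma)=O(2^{-n})$.

Let $\theta$ be a solution. Let $k$ be the random training action at $x_0$, and let $p_k$ be the probability of action $1$ at $x'_k$. The first coordinate of (1) gives
$$\theta_1=1+\alpha\theta_2,\qquad \alpha=\frac{\mathsf E[G_kk/n]}{1+\mathsf E[G_k^2]+\mathsf E[(1-p_k)g_k^2]}\in[0,1/\Lambda].$$
After this substitution, the second coordinate becomes
$$\sigma+\gamma\,\mathsf E\min(\Lambda\theta_2,g_k\theta_1)=\theta_2\,(\omega+\Lambda^2\mathsf Ep_k). \tag{6}$$
Here $\omega=1+\mathsf E[(k/n)^2]-\alpha\mathsf E[G_kk/n]$, which lies in $[1,2]$ by the Cauchy–Schwarz inequality.

Suppose $\theta_2\le0$. Then $\Lambda\theta_2<g_k\theta_1$, so $p_k\ge\frac12$ for all $k$. Equation (6) gives $\sigma=\theta_2(\omega+\Lambda^2\mathsf Ep_k-\gamma\Lambda)\le0$, which is false. Thus $\theta_2>0$ and $\theta_1\ge1$, and (6) gives $\theta_2\ge\sigma/(2+\Lambda^2)=2b_1$.

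Suppose next that $\rho:=\theta_2/\theta_1\le2b_n$. Then $\theta_1=1/(1-\alpha\rho)\le2$, so $\rho\ge b_1$. Since
$$Q^\theta(x_0,k)-Q^\theta(x_0,k-1)=(\theta_1b_k-\theta_2)/n,$$
every greedy action $k$ at $x_0$ satisfies $b_k\le\rho\le2b_k$. For such $k$ we have $\Lambda\theta_2>g_k\theta_1\ge\Lambda\theta_2/4$, and hence $p_k\le\varepsilon$.

The left side of (6) therefore exceeds $8(1-\varepsilon)\theta_2\ge4\theta_2$. The right side is at most $(2+2\varepsilon\Lambda^2)\theta_2\le4\theta_2$. This is a contradiction.

So $\rho>2b_n$. The greedy policy chooses $n$ at $x_0$, and then pays $g_n=\frac12$ at $x'_n$. Finally, $Q^\theta(x_n',1)=\Lambda\theta_2>2$, while $Q^\star(x'_n,1)=O(2^{-n})$. ∎

### 5.2 An accurate solution always exists

The example places a near tie at each of $n$ scales, and each one pushes the parameter on to the next scale. The next theorem shows that only boundedly many scales can be spoiled in this way.

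Fix any $\theta^\circ$, and put
$$\Delta=\|Q^{\theta^\circ}-Q^\star\|_\infty,\qquad \Gamma(x,u)=Q^{\theta^\circ}(x,u)-\underline Q^{\theta^\circ}(x),\qquad K=1+\frac{16}\beta e^{16C/\beta}.$$

**Theorem 5.2.** *Suppose (Q1) and (Q2) hold.*

*(i) Some solution $\theta^*$ of (1) satisfies $\|Q^{\theta^*}-Q^\star\|_\infty\le K\Delta$. In particular, for every cost there is a solution with*
$$\|Q^{\theta^*}-Q^\star\|_\infty\le K\min_\theta\|Q^\theta-Q^\star\|_\infty .$$

*(ii) If the pairs with $0<\Gamma\le32\Delta/\beta$ have total $w$-weight at most $\beta/16$, then $K$ may be replaced by $1+16/\beta$.*

*(iii) Suppose $\Delta>0$, and let $\delta\in(0,1)$. Run the pivot walk in the coordinates $(\theta-\theta^\circ)/\iota$, with samples $Y/\iota$. If $\iota>0$ is small enough, and then $s_0$ is large enough, its limit has error at most $K\Delta$ with probability at least $1-\delta$.*

By Proposition 5.1, the best possible $\log K$ grows linearly in $C$, even with $d$, $\gamma$, $\varepsilon$, $\beta$ and $T$ fixed.

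*Proof.* If $\Delta=0$, then $\theta^\circ$ is a solution. Otherwise write $\theta=\theta^\circ+v$, $e=v^\top\psi$ and $\phi=\phi^\theta$. Then
$$\underline Q^\theta(x)-\underline Q^{\theta^\circ}(x)=e(x,\phi(x))+\Gamma(x,\phi(x)),\qquad 0\le\Gamma(x,\phi(x))\le2\|v\| .$$
Since $|\mathcal B^{\theta^\circ}|\le2\Delta$, Lemma 2.1 gives, for $r\le\|v\|\le2r$,
$$v^\top\bar f(\theta)\le-\beta\|v\|^2+\|v\|\big(2\Delta+r\,h(r)\big),\qquad h(r):=\frac1r\sum_{x,u}w\,\Gamma\,\mathbf 1\{\Gamma\le4r\}.$$
Each pair contributes a bounded amount when $h$ is integrated over all scales:
$$\int_0^\infty h(r)\frac{dr}r=\sum_{\Gamma>0}w\,\Gamma\int_{\Gamma/4}^\infty\frac{dr}{r^2}\le4C .$$
Put $r_0=8\Delta/\beta$. It follows that $h(r)\le\beta/4$ for some $r\in[r_0,r_0e^{16C/\beta}]$. Under the condition in (ii) we may take $r=r_0$. For this $r$,
$$v^\top f(\theta^\circ+v)\le-\tfrac\beta2\|v\|^2\qquad\text{when } r\le\|v\|\le2r. \tag{7}$$

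For small $t$, the continuous field $f_t$ points inward on the sphere $\|v\|=3r/2$. By Brouwer's theorem it has a zero inside. Any limit point of these zeros as $t\downarrow0$ is a root, and hence a solution. Its error is at most $\Delta+2r$, which proves (i) and (ii).

For (iii), the rescaled problem satisfies (SA1)–(SA3) for some $L$. On the shell in (7) we have $\|f\|\le2T(\Delta+\|v\|)\le3T\|v\|$. Take $L'=2T/\beta$ and $\iota\le r/(128L'^2\sqrt d)$.

For large $s_0$, Lemma A.2 shows that no accurate door has its estimate in the region $1.1r\le\|v\|\le1.9r$. The walk starts with $\|v\|<r$, and by (8) it cannot jump across this region. By Lemma A.1, all of its doors are accurate with probability at least $1-\delta$. ∎

Inequality (7) also shows that the mean flow of ordinary Q-learning cannot leave this ball.

## 6 Conclusions and Open Questions

Under optimistic training, the drift condition that ensures existence of a solution also permits convergence to one. Some solution always obeys an error bound that is uniform in the cost. Several questions remain.

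**1.** The walk is guaranteed to find an accurate solution only when it has a good initial guess. Choosing among solutions without one is a separate problem.

**2.** The rate in Theorem 3.2 is poor. Near a regular root it should be possible to switch to Zap updates and recover the optimal asymptotic covariance.

**3.** Regeneration makes the conservation law exact. An approximate version might replace the return time $T$ by a mixing time.

**4.** Bounds on $N(t)$ for common bases would convert Theorem 3.2 into explicit polynomial guarantees.

# Appendix

## A Analysis of the Pivot Walk

### A.1 Accurate doors

The *level* of a facet is the least value of $s$ among its vertices. A facet of level $k$ belongs to a simplex in the slab $k\le s\le k+1$. For points $v=(z,s)$ and $v'=(z',s')$ in one simplex,
$$\|\theta(v')-\theta(v)\|\le(\sqrt d+\|\theta(v)\|)/s' . \tag{8}$$

A label is *accurate* if it uses no samples, or if
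$$\|\bar Y_v-f_{t(s)}(\theta(v))\|\le(1+\|\theta(v)\|)/s^2 . \tag{9}$$
A door is accurate if all of its labels are.

**Lemma A.1.** *The level of $F_n$ tends to infinity almost surely. The expected number of $n$ for which $F_n$ is inaccurate is finite, and it is at most $\delta$ if $s_0\ge M\log(e/\delta)$.*

*Proof.* At each level, finitely many facets have a vertex at which samples are taken. Any other facet is a door only if $W^{-1}a$ lies in the convex hull of its points $\theta(v)$. Since $\|W^{-1}a\|\le2\sqrt d$, this also leaves finitely many facets. So $m$ is finite on each level, and by (4) each level is visited finitely often.

By (SA1) and Bernstein's inequality in each coordinate, (9) fails with probability at most $2d\,e^{-s/M}$. A vertex belongs to at most $(d+3)!$ facets. The $m$-measure of the inaccurate doors is therefore at most
$$\sum_{s>s_0}(d+3)!\,(2s^2+1)^d\,2d\,e^{-s/M}.$$
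This sum is finite. After $M$ is enlarged, it is at most $\delta$ when $s_0\ge M\log(e/\delta)$. Apply (4). ∎

**Lemma A.2.** *Let $L'\ge1$ and $\|\theta\|\ge128L'^2\sqrt d$. Suppose that*
$$\|f(\theta')\|\le2L'\|\theta\|,\qquad\theta'^\top f(\theta')\le-\|\theta'\|^2/L'\qquad\text{whenever }\|\theta'-\theta\|\le\|\theta\|/32 .$$
*Then $\theta$ is not the estimate of an accurate door of level at least $64L'^2$.*

*Proof.* Suppose it is, and let $v$ be a vertex of the door. By (8), every point $\theta'=\theta(v)+t\xi$ with $t\le1$ is within $\|\theta\|/(32L'^2)$ of $\theta$. Therefore
$$\theta^\top f(\theta')\le-\Big(\frac{31}{32}\Big)^2\frac{\|\theta\|^2}{L'}+\frac{\|\theta\|^2}{16L'}\le-\frac{\|\theta\|^2}{2L'} .$$
With (9) this gives $\theta^\top\bar Y_v\le0$. The same holds when no samples are taken. Hence
$$\theta^\top y_v\ge\theta^\top W\theta(v)\ge\|\theta\|^2/4>\theta^\top a$$
at every vertex. So $a$ is not in the convex hull of the labels, a contradiction. ∎

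Differentiating the smoothing kernel shows that $g$ is $C^2$ in $(\theta,t)$, with
$$\|D^ig(\theta,t)\|\le Mt^{-1-i},\qquad i=0,1,2,\quad\|\theta\|\le2R. \tag{10}$$

**Lemma A.3.** *If $F_n$ is accurate and has level $k\ge2R$, then $\|\theta_n\|<R$ and $\|H(\theta_n,t_n)-a\|\le Mk^{-5/4}$.*

*Proof.* The first claim is Lemma A.2 with $L'=L$.

By (8), $\|\theta(v)\|\le R+1\le k$ throughout a simplex in the slab that contains the door. So samples are taken at each of its vertices above the floor, and floor labels are exact. With $t=t(k)$, each label of the door is therefore within $Mt^{-1}k^{-2}$ of $H(\theta(v),t(s))$.

On this simplex, the map $(z,s)\mapsto(z/s,t(s))$ has first derivatives at most $M/k$ and second derivatives at most $M/k^2$. By (10), its composition with $H$ has second derivatives at most $Mt^{-3}k^{-2}\le Mk^{-5/4}$. This bounds the error of affine interpolation. ∎

*Proof of Theorems 3.1(i) and 3.2(i).* Under the conditions of Lemma A.3, equation (3) gives $\|f_{t_n}(\theta_n)\|\le Mt_n$ whenever $t_n\le\frac12$.

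By Lemma A.1, almost surely these conditions hold for all large $n$, and $t_n\to0$. Hence every limit point is a root. If $s_0\ge M\log(e/\delta)$, the conditions hold for all $n$ with probability at least $1-\delta$. ∎

### A.2 Convergence to a point

A set is *definable* if it is obtained by Boolean operations and projections from semialgebraic sets and graphs of analytic functions restricted to compact cubes. We use three standard facts about this class [4].

**(D1)** In a definable family of sets, the number of connected components is bounded.

**(D2)** If $S$ is definable and has dimension at most one, then $\overline S\setminus S$ is finite.

**(D3)** For a definable map from a set of dimension $d+1$ to $\mathbb R^d$, almost every fiber has dimension at most one.

Under (SA3), $f_t(\theta)$ is a definable function on $\{\|\theta\|\le2R\}\times(0,1]$. To see this, fix one of the polyhedra. The points $\xi\in[-1,1]^d$ with $\theta+t\xi$ in that polyhedron form a polytope. Its barycentric subdivision has boundedly many simplices, whose vertices are semialgebraic in $(\theta,t)$. The integral over one simplex is its volume times an analytic function of $\theta$, $t$ and the vertices. All of these arguments are bounded.

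*Proof of Theorem 3.1(ii).* Fix $W$, and let $B=\{\|\theta\|\le R\}$. Define
$$\mathcal Z_a=\big\{\theta:\ (\theta,0)\text{ is in the closure of }\{(\theta',t)\in B\times(0,1]:H(\theta',t)=a\}\big\}.$$
By (D2) and (D3), $\mathcal Z_a$ is finite for almost every $a$. We show that it contains every limit point of $\{\theta_n\}$.

Let $O$ be a closed ball with rational center and radius, and put
$$S_k=H\big((O\cap B)\times[t(k+1),t(k)]\big).$$
Thicken $S_k$ by $[-\eta,\eta]$ in each coordinate direction in turn. The sets produced belong to finitely many definable families, indexed by $\eta$ and the endpoints of the $t$-interval.

By (D1), each of these sets meets every axis-parallel line in a bounded number of intervals. Each thickening therefore adds volume $O(\eta)$ inside $[-1,1]^d$, uniformly in $k$. Consequently
$$\mathsf P\{0<\operatorname{dist}(a,S_k)\le Mk^{-5/4}\mid W\}=O(k^{-5/4}).$$
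By the Borel–Cantelli lemma, almost surely these events occur only finitely often, for each of the countably many balls $O$.

Let $\theta^*$ be a limit point, and let $O$ contain $\theta^*$ in its interior. Lemmas A.1 and A.3 give $\operatorname{dist}(a,S_k)\le Mk^{-5/4}$ for infinitely many $k$. The sets $S_k$ are compact, so $a\in S_k$ for infinitely many $k$. Hence $O$ meets $\mathcal Z_a$. Since $O$ can be arbitrarily small, $\theta^*\in\mathcal Z_a$.

Thus $\{\theta_n\}$ is bounded and has finitely many limit points. By (8), $\|\theta_{n+1}-\theta_n\|\to0$. Such a sequence converges. ∎

*Proof of Theorem 3.2(iii).* By the area formula, for each $W$ and $t$ the solution set in the ball is finite for almost every $y$. By (D1), its size is then bounded uniformly in $(W,t,y)$. ∎

### A.3 Counting doors

For a vector $y$ and a $d\times d$ matrix $A$, put
$$\Phi(\theta,y,A)=\mathsf E\big[p(W\theta-y)\,|\det(W-A)|\big]>0 .$$
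The area formula gives
$$N(t)=\int_{\|\theta\|\le2R}\Phi\big(\theta,g(\theta,t),\partial_\theta g(\theta,t)\big)\,d\theta. \tag{11}$$

The randomness of $W$ is used only in the next lemma, which takes the place of a bound on the condition number.

**Lemma A.4.** *For $\|\theta\|\le2R$, and all $y$, $A$, $i$, $j$,*
$$\mathsf E\big[p(W\theta-y)\,|\operatorname{cof}_{ij}(W-A)|\big]\le M\,\Phi(\theta,y,A).$$
*Moreover, $\log\Phi$ is $M$-Lipschitz in $(\theta,y,A)$ on this region.*

*Proof.* Condition on all entries of $W$ except $W_{ij}$. The determinant is then affine in $W_{ij}$, and its slope is the cofactor. The function $\log p(W\theta-y)$ is $2dR$-Lipschitz in $W_{ij}$.

Cut the range of $W_{ij}$ into intervals of length $\zeta=1/(d\lceil2R\rceil)$. On each interval $p$ varies by a factor at most $e$, and the average of $|\det|$ is at least $\zeta|\operatorname{cof}_{ij}|/4$. Summing over the intervals gives the inequality, with constant $4e/\zeta$.

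It follows that changing one entry of $A$ by $h$ multiplies $\Phi$ by at most $1+M|h|$. The Lipschitz bound in $(\theta,y)$ follows from the one for $\log p$. ∎

**Lemma A.5.** *If $s_0\ge M$, then for every $k\ge s_0$, with $t=t(k)$,*
$$\mathsf E\big[m(\text{accurate doors of level }k)\big]\le Mt^{-2}N(t).$$

*Proof.* Assign each facet of level $k$ to a simplex that contains it and has first vertex $(z,k)$. Put $\theta=z/k$. By Lemma A.3 and (8), only simplices with $\|\theta\|\le R+1$ contribute.

Fix such a facet, and condition on accurate values of its sample averages. These are independent of $(a,W)$. Give the remaining vertex of the simplex its noise-free label. Write $y=g(\theta,t)$ and $A=\partial_\theta g(\theta,t)$, and note that $t^{-3}/k\le1/s_0$.

Consider the $d+1$ successive label differences along the simplex. By (9) and (10) they have the following form.

- The step in direction $e_i$, for $i\le d$, contributes $(W-\hat A)e_i/k_i$ with $k_i\in\{k,k+1\}$. The finite-difference matrix $\hat A$ does not depend on $(a,W)$, and $\|\hat A-A\|\le Mt^{-3}/k\le M/s_0$.
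- The step in direction $e_{d+1}$ contributes a vector of norm at most $Mt^{-2}/k$.

Every $d\times d$ minor of the matrix of these differences is therefore at most
$$k^{-d}\Big(|\det(W-\hat A)|+Mt^{-2}\sum_{i,j}|\operatorname{cof}_{ij}(W-\hat A)|\Big) \tag{12}$$
in absolute value.

The successive differences along the facet are obtained by dropping an end column, or by adding two adjacent columns. So the convex hull of its labels has volume at most $2/d!$ times (12).

This hull lies within $M/s_0$ of $W\theta-y$. The density of $a$ is at most $e\,p$ everywhere, so for $s_0\ge M$ it is at most $e^2p(W\theta-y)$ on the hull.

Integrate over $a$ and $W$, and apply Lemma A.4. The facet is a door with conditional probability at most
$$\frac{Mt^{-2}}{d!\,k^d}\,\Phi(\theta,y,\hat A)\ \le\ \frac{Mt^{-2}}{d!}\int_{\theta+[0,1/k]^d}\Phi\big(\theta',g(\theta',t),\partial_\theta g(\theta',t)\big)\,d\theta' .$$
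The last step uses the Lipschitz bound on $\log\Phi$, since its arguments move by at most $M/s_0$.

Each $z$ gives the first vertex of $(d+1)!$ simplices in the slab, and each simplex has $d+2$ facets. The factorials cancel up to the factor $(d+1)(d+2)$. Sum over $z$ and use (11). ∎

*Proof of Theorem 3.2(ii).* If $t_n\ge\eta$, then $F_n$ has level at most $k_*=s_0\eta^{-4}$, and iteration $n$ draws at most $(2k_*)^5$ samples. By (4) and Lemmas A.1 and A.5, the expected number of such iterations is at most
$$1+Mk_*\eta^{-2}\sup_{\eta\le t\le1}N(t).$$
Multiplying the two bounds gives the result. ∎
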